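# Reaction Attacks Against Initial-State Privacy: Tight Bounds for Supervisors with a Private Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the synthesis of sensor deception attacks against initial-state opacity extends when the supervisor observes something that the attacker does not. Yao, Yin and Li solved the case of equal observations with a structure of size $2^{O(n)}$, for a plant with $n$ states, two initial states and a fixed supervisor. With a private sensor, the supervisor's reaction to an inconsistent observation can itself disclose the secret. If the reaction is a silent shutdown, we show that every successful attack may need length and memory $2^{n^2-O(n^{3/2})}$. If the shutdown is announced by an alarm, the bound becomes $2^{2^{n-O(\sqrt n)}}$, and the existence of an attack is EXPSPACE-complete. These lower bounds hold for opaque plants with two initial states, a one-state supervisor, and one private event that occurs at most twice. For one-state supervisors, we prove upper bounds with the same leading terms $n^2$ and $n$. Two occurrences are necessary: with at most one, both problems are in PSPACE, and attacks of length $2^{O(n)}$ suffice for a fixed supervisor.

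## I. Introduction

Supervisors of networked discrete-event systems (DES) can defend themselves by comparing the observations they receive with a model of the plant. When the two disagree, the plant is stopped. This defense was designed for safety. Stopping, or failing to stop, is also visible from outside, so it matters for privacy as well.

In this paper, privacy means *initial-state opacity* [2]: an outsider should never be certain that the plant started in a secret state. Yao, Yin and Li [1] introduced the problem of violating this property by tampering with sensor readings. They solved it by a search in the All Attack Structure (AAS). For $n$ plant states, initial states $X_0$ and supervisor states $Z$, they bound its size by $2^{n}2^{|X_0|n}|Z|$. Their attacker sees every event that the supervisor sees, and their supervisor does not know the initial state. The attacker can therefore predict exactly when it will be detected, and learns nothing from the detection.

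We ask whether these assumptions can be removed at a comparable cost, and show that they cannot. We give the supervisor *private events*, which the attacker can neither see nor alter. We consider two reactions: a silent *shutdown*, as in the AAS, and a shutdown followed by a public *alarm*. The table gives the worst-case length of a shortest attack for one-state supervisors, and the complexity of attack existence for arbitrary finite-state supervisors. The length bounds also hold for the number of states of a smallest successful attacker.

| Private occurrences allowed per string | Shutdown | Alarm |
|---|---|---|
| zero or one | $2^{O(n)}$, PSPACE-complete | $2^{O(n)}$, PSPACE-complete |
| two or more | $2^{(1+o(1))n^2}$, PSPACE-complete | $2^{2^{(1+o(1))n}}$, EXPSPACE-complete |

Our lower-bound examples have no controllable events, so the reaction is their only source of leakage. They have two initial states, for which the AAS bound is $8^n$.

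The closest work is [1]. Sensor attacks on safety are treated in [3], [4], and in [5] for attackers with their own observations. In [6], attacks corrupt the view of the observer against whom opacity is defined, and no supervisor reacts. Learning a secret from the acceptance or rejection of a forged message is known in cryptography as a *reaction attack* [7], and we borrow the name.

Our general upper bounds use the pair-observer and double-observer ideas from high-order opacity [8], [9]. Nested knowledge is known to cause exponential-space hardness in epistemic logic [10]. Running time $2^{\Omega(n^2)}$ is known for a standard algorithm for initial-and-final-state opacity [11]. To our knowledge, the bounds on attacks in the second row of the table are new, as is the threshold between one and two private occurrences.

Section II fixes notation and Section III states the problem. Section IV proves the upper bounds. Sections V and VI prove the lower bounds for the two reactions, and Section VII concludes.

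## II. Preliminary

### A. Supervisory Control of DES

A plant is an automaton $G=(X,\Sigma,\delta,X_0)$ with a partial deterministic transition function $\delta$, a nonempty set $X_0$ of initial states, and $n=|X|$ states. Its language from $x_0$ is $\mathcal L(G,x_0)$, and $\mathcal L(G)$ is the union over $X_0$. The observable and controllable events are $\Sigma_o$ and $\Sigma_c$. The natural projection onto $\Sigma_o$ is $P$.

A supervisor $S$ is given by a deterministic automaton $H=(Z,\Sigma,\xi,z_0)$ in which unobservable events label only self-loops. The set $\Delta_H(z)$ of events defined at $z$ contains all uncontrollable events. After receiving $\beta$, the supervisor enables $S(\beta)=\Delta_H(\xi(z_0,\beta))$. The *nominal observations* form the prefix-closed language
$$K=P(\mathcal L(G)\cap\mathcal L(H)).$$

Auxiliary automata may be nondeterministic and may have several initial states. We also describe plants by nondeterministic automata over $\Sigma_o$. If a state has several $\sigma$-successors, we send $\sigma$ to a fresh state and branch from there by distinct unobservable events. This preserves the observable language of every original state, and adds at most $|\Sigma_o|$ states for each state that was not deterministic.

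### B. Initial-State Opacity

Let $X_{sec}\subseteq X_0$ be the secret initial states, and let $X_{non}=X_0\setminus X_{sec}$. We split $\Sigma_o=\Sigma_a\,\dot\cup\,\Sigma_p$ into *public* and *private* events, and write $P_a$ for the projection onto $\Sigma_a$. The system is *initial-state opaque* if every closed-loop string from $X_{sec}$ has the same image under $P_a$ as some closed-loop string from $X_{non}$. Deciding this property is PSPACE-complete, already without control [2].

## III. Active Attack Against a Supervisor with Private Sensors

### A. Motivating Example

**Example 1.** Let $X_0=\{1,2,3\}$ and $\Sigma_c=\emptyset$. From state $i$, the plant generates $p_i$, then one event of $E_i$, and then $d$ forever, where
$$E_1=\{a,b\},\qquad E_2=\{a\},\qquad E_3=\{b\}.$$
Events $a,b,d$ are public, and $a,b$ can be tampered with.

Suppose first that the $p_i$ are unobservable. Under any attack, the attacker's initial-state estimate is $\{1,2,3\}$, $\{1,2\}$ or $\{1,3\}$. No initial state is ever identified.

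Now let the $p_i$ be private, so that the supervisor knows the initial state. Let the attacker replace $a$ by $b$. The observation $p_1b$ is nominal, but $p_2b$ is not. If the plant goes on to generate $d$, the attacker knows that it started in state 1. If an alarm sounds, the attacker knows that it started in state 2. Informing the supervisor has made the system attackable.

### B. Attackers, Reactions and Problem Formulation

Let $\Sigma_v\subseteq\Sigma_a$ be the *vulnerable* events. An *attacker* is a map $A:\Sigma_a^+\to\Sigma_a\cup\{\epsilon\}$. As in [1], we require $A(\alpha\sigma)=\sigma$ if $\sigma\notin\Sigma_v$, and $A(\alpha\sigma)\in\Sigma_v\cup\{\epsilon\}$ otherwise. The *memory* of $A$ is the least number of states of a deterministic Mealy machine computing it, and may be infinite.

When the plant generates $s$, the supervisor receives $g_A(s)$, where $g_A(\epsilon)=\epsilon$ and
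$$g_A(s\sigma)=\begin{cases}g_A(s)&\text{if }\sigma\notin\Sigma_o,\\ g_A(s)\,\sigma&\text{if }\sigma\in\Sigma_p,\\ g_A(s)\,A(P_a(s\sigma))&\text{if }\sigma\in\Sigma_a.\end{cases}$$

**Definition 1 (Runs).** The empty string is a *run* from every $x_0\in X_0$. A string $s\sigma\in\mathcal L(G,x_0)$ is a run from $x_0$ if $s$ is one, $g_A(s)\in K$, and $\sigma\in S(g_A(s))$. A run $s$ is *exposed* if $g_A(s)\notin K$. Its *view* is $P_a(s)$.

An exposed run has no continuation, just as an attack-revealing state of the AAS has no outgoing transition.

**Definition 2 (Witnesses).** A word $\alpha\in\Sigma_a^*$ is

- a *silent witness* for $A$ if it is the view of some run from $X_{sec}$ and of no run from $X_{non}$;
- an *alarm witness* for $A$ if it is the view of some exposed run from $X_{sec}$ and of no exposed run from $X_{non}$.

In the first case, seeing $\alpha$ proves that the initial state was secret. In the second, seeing $\alpha$ and then an alarm proves it.

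**Problem 1 (Shutdown).** Decide whether some attacker has a silent witness.

**Problem 2 (Alarm).** Decide whether some attacker has a witness of either kind.

We say that such an attacker *solves* the problem. If $\Sigma_p=\emptyset$, exposure is determined by the view, so every alarm witness is a silent witness. For $X_{non}\ne\emptyset$, both problems then coincide with the problem of [1].

## IV. Structures for Attack Synthesis

### A. The General Case

We record each observable event together with what the supervisor receives for it. Let
$$\Lambda=\{(\sigma,\sigma):\sigma\in\Sigma_a\setminus\Sigma_v\}\cup\big(\Sigma_v\times(\Sigma_v\cup\{\epsilon\})\big),\qquad \bar\Lambda=\Lambda\cup\{(p,p):p\in\Sigma_p\}.$$
Every run has a *trace* in $\bar\Lambda^*$. Let $\pi$ erase the private letters. An attacker $A$ and a word $\alpha\in\Sigma_a^*$ determine an *edit word* $h\in\Lambda^*$ of length $|\alpha|$. Every $h\in\Lambda^*$ arises from an attacker with memory at most $|h|+1$.

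We use two automata over $\bar\Lambda$ in which all states are accepting. Both have an $\epsilon$-move from $(x,z)$ to $(\delta(x,u),z)$ for each unobservable $u\in\Delta_H(z)$ defined at $x$.

- $\mathcal R_I$, for $I\subseteq X_0$, follows the true plant. Its states are $(X\times Z)\cup\{\bot\}$, and it starts in $I\times\{z_0\}$. If $\sigma\in\Delta_H(z)$ is defined at $x$, the letter $(\sigma,\tau)$ leads from $(x,z)$ to $(\delta(x,\sigma),\xi(z,\tau))$, or to $\bot$ when $\xi(z,\tau)$ is undefined.
- $\mathcal Q$ follows a nominal explanation. Its states are $X\times Z$, and it starts in $X_0\times\{z_0\}$. The letter $(\sigma,\tau)$ leads from $(y,z)$ to $(\delta(y,\tau),\xi(z,\tau))$ when both are defined.

Write $R_I$ and $Q$ for their languages, and put $Q^-=Q\cup Q\bar\Lambda$.

**Proposition 1.** Let $h$ be the edit word of $A$ and $\alpha$. The traces of the runs from $I$ with view $\alpha$ are exactly the words of $R_I\cap Q^-\cap\pi^{-1}(h)$. Such a run is exposed if and only if its trace is not in $Q$.

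*Proof.* A word is in $Q$ exactly when its second components spell a word of $K$. Since $Q$ is prefix-closed, $Q^-$ consists of the words whose proper prefixes are all in $Q$. Thus $Q^-$ checks that the plant was not stopped before the last observable event. Given this, $\mathcal R_I$ checks that each event is feasible and enabled. Finally, $\pi^{-1}(h)$ fixes the view and the attacker's choices. These are the conditions of Definition 1, once trailing unobservable events are dropped. ∎

Being a witness therefore depends only on the edit word, and we use the term for edit words too.

**Theorem 1.** Let $N_1=n^2|Z|+1$ and $N_2=n2^n|Z|$. If Problem $i\in\{1,2\}$ has a solution, then it has one with witness length and memory at most $N_i2^{N_i}$. Problem 1 is PSPACE-complete, and Problem 2 is in EXPSPACE.

*Proof.* On words of $Q$, the $Z$-components of $\mathcal R_I$ and $\mathcal Q$ agree. We can therefore run both automata on triples $(x,y,z)$. Add a state without outgoing transitions, reachable on every letter that $\mathcal R_I$ can read. The result recognizes $R_I\cap Q^-$ with $N_1$ states.

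Next, replace $\mathcal Q$ by its subset automaton, whose nonempty states have the form $q\times\{z\}$. Enter the extra state exactly when the subset becomes empty, and make it the only accepting state. This recognizes $R_I\cap(Q^-\setminus Q)$ with at most $n(2^n-1)|Z|+1\le N_2$ states.

Turn private letters into $\epsilon$-moves. By Proposition 1, the witnesses of each kind are the words accepted for $I=X_{sec}$ and rejected for $I=X_{non}$. Determinizing the latter automaton and taking a product gives at most $N_i2^{N_i}$ states. A shortest accepted word is shorter than this number. Since $N_1\le N_2$, the length and memory bounds follow.

The product can be searched nondeterministically in space polynomial in $N_i$ and the input. Savitch's theorem gives the two complexity upper bounds. If $\Sigma_v=\Sigma_p=\Sigma_c=\emptyset$, a witness is just a violation of opacity, which gives PSPACE-hardness. ∎

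For $|Z|=1$, the two bounds are $2^{n^2+O(\log n)}$ and $2^{2^{n+O(\log n)}}$.

### B. One Private Occurrence

A single private occurrence cuts a run into two parts that can be analyzed separately. This case includes a supervisor that is told the initial state, as in Example 1. The proof combines forward and backward sets, in the manner of the two-way observer [12] and of [13].

**Theorem 2.** Suppose that every string of $\mathcal L(G)$ contains at most one occurrence of a private event. Then Problems 1 and 2 are PSPACE-complete. Each, if solvable, has a solution with witness length and memory $2^{O(n|Z|)}$.

*Proof.* The *variants* of $h\in\Lambda^*$ are $h$ itself and the words obtained by inserting one private letter. By Proposition 1, $h$ is a silent witness if and only if some variant is in $R_{X_{sec}}\cap Q^-$ and none is in $R_{X_{non}}\cap Q^-$. For alarm witnesses, replace $Q^-$ by $Q^-\setminus Q$.

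Take the disjoint union of $\epsilon$-free automata for $R_{X_{sec}}$, $R_{X_{non}}$, $Q$ and $Q^-$. It has $N\le4(n|Z|+1)$ states. Let $F_i$ be the set of states reached by the first $i$ letters of $h$. Let $B_i$ be the set of states from which the remaining letters are accepted.

A component accepts $h$ exactly when it meets $F_i\cap B_i$. It accepts the variant with $e$ inserted after position $i$ exactly when it has an $e$-transition from $F_i$ to $B_i$. So $(F_i,B_i)$ determines all four memberships, positive or negative, for these variants.

An automaton can compute the $F_i$ and guess the $B_i$. It checks that $B_{i-1}$ is the set of predecessors of $B_i$ under the $i$th letter, and that the last $B_i$ is the set of accepting states. These checks force every guess to be correct. It rejects any pair that shows a forbidden variant, and uses one bit to record whether a required variant has appeared.

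This automaton recognizes the witnesses of the chosen kind with at most $2\cdot4^N$ states, and can be searched in polynomial space. Hardness follows as in Theorem 1. ∎

## V. The Lower Bound under Shutdown

Both lower bounds hold in the following restricted class.

**Definition 3 (Bare Systems).** A system is *bare* if

1. it has one secret and one non-secret initial state;
2. $\Sigma_c=\emptyset$ and $|Z|=1$;
3. $\Sigma_p=\{p\}$, and $p$ occurs at most twice in each string of $\mathcal L(G)$;
4. it is initial-state opaque without attack.

In a bare system, $K=P(\mathcal L(G))$. If its supervisor ignored inconsistencies, tampering would have no effect on the plant and the secret would be safe.

### A. Counting Tools

The first lemma is known; see [14]. We include a proof.

**Lemma 1.** The language $\{a^j:j\ne m\}$ is recognized by an automaton with $O(\sqrt m)$ states.

*Proof.* Assume $m\ge4$, and put $r=\lfloor\sqrt m\rfloor$. The largest integer that is not a nonnegative integer combination of $r$ and $r+1$ is $f=r^2-r-1$. Hence $a^{m-f}\{a^r,a^{r+1}\}^*$ omits $a^m$ and contains all longer words. It needs $O(r)$ states, since $m-f\le3r+1$. Every $j<m$ differs from $m$ modulo $r+1$ or modulo $r+2$, because $(r+1)(r+2)>m$. Two further cycles test this. ∎

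**Lemma 2.** If a Mealy machine reading $vvv\cdots$ first outputs a given letter during the $\ell$th copy of $v$, then it has at least $\ell$ states.

*Proof.* If it began copies $i<j\le\ell$ in the same state, it would output the letter during copy $\ell-(j-i)$. ∎

A *tiling instance* consists of a finite set $T$ of tiles, a relation $V\subseteq T^2$, and an automaton $\mathcal D$ over $T\cup\{/\}$. A *solution of width $W$* is a nonempty sequence of rows $\rho_1,\dots,\rho_d\in T^W$ such that

- $\mathcal D$ accepts $\rho_1/\cdots/\rho_d/$; and
- every tile and the tile at the same position in the next row form a pair in $V$.

The *countdown instance* has $T=\{0,1,\bar0,\bar1\}$, where a bar marks a flipped bit. Its automaton requires the first row to be in $1^*$, every later row to be in $\bar1^*\bar0\{0,1\}^*$, and the last row to be in $\{0,\bar0\}^*$. Its relation is
$$V=T^2\setminus\big(\{1,\bar1\}\times\{0,\bar1\}\big).$$

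**Lemma 3.** For each $W\ge1$, the countdown instance has a solution of width $W$, and every such solution has at least $2^W$ rows.

*Proof.* Read rows as binary numbers, least significant bit first, ignoring bars. Counting down from $2^W-1$ to $0$, with flipped bits barred, gives a solution.

Conversely, suppose a row starts with $\bar1^j\bar0$. By $V$, the first $j$ bits of the preceding row are zero, and each of its ones beyond the first $j+1$ bits is retained. The first $j+1$ bits contribute at most $2^j$ before the step and exactly $2^j-1$ after it. So the value drops by at most one per row, on its way from $2^W-1$ to $0$. ∎

### B. The Construction

The attacker will have to write out a countdown of width about $m^2$. An error between adjacent rows is located by two counters of size $m$. One runs in the true plant, and the other runs in the supervisor's explanation of the forged observation. The two private occurrences start and stop both counters together. Since the counters read different events, they can share their states.

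**Theorem 3.** For all large $n$, there is a bare system with at most $n$ states and ten observable events for which Problem 1 is solvable, and every solution has witness length and memory at least $2^{n^2-O(n^{3/2})}$. Moreover, some solution is never exposed from the secret state.

*Proof.* **Encoding.** Fix $m\ge5$ and $W=m(m-1)$, and take the countdown instance. Let $\Gamma_0=T\cup\{\#,/\}$, and call $\#$ and $/$ *separators*. Encode a row as $m$ blocks of $m-1$ tiles. The last block is followed by $/$, and every other block by $\#$.

A word of $\Gamma_0^*$ is *well formed* if it encodes a sequence of rows accepted by $\mathcal D$. Its separators then occupy exactly the positions divisible by $m$. Consequently:

(∗) Tiles at positions $i<j$ of a well-formed word are vertical neighbors if and only if $m$ divides $j-i$ and exactly $m$ separators lie between them.

A word is ill formed exactly when one of the following holds:

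- it does not end in $/$, or $\mathcal D$ rejects it after deletion of all $\#$;
- some block has a number of tiles other than $m-1$;
- some row has a number of symbols $\#$ other than $m-1$.

The first condition is a fixed regular language. By Lemma 1, the ill-formed words are recognized with $O(\sqrt m)$ states.

**The plant.** Let $\Gamma=\Gamma_0\cup\{\diamond\}$, where $\diamond$ is an end marker. Put $\Sigma_v=\Gamma\cup\{c\}$ and $\Sigma_a=\Sigma_v\cup\{t\}$. The secret state generates the prefixes of $p(ct)^*$. The non-secret initial state moves unobservably to one of four parts. Every state in parts 2–4 has a self-loop on $t$.

1. The *cover* generates the prefixes of $p(\Gamma t)^*$.
2. The *format part* is the automaton for ill-formed words. Its accepting states have a $\diamond$-transition to a state $\top$, which loops on $\Gamma$.
3. The *probe* starts at $e_0$. It has loops on $c$ at $e_1$ and $e_3$, and transitions
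$$e_0\xrightarrow{c}e_1\xrightarrow{p}e_2\xrightarrow{p}e_3,\qquad e_2\xrightarrow{c}y_1\xrightarrow{c}\cdots\xrightarrow{c}y_{m-1}\xrightarrow{c}e_2.$$
4. The *comparator* starts at $f_0$, which loops on $\Gamma_0$. States $f_2$, $f_3$ and all $y_i$ loop on $T$. Its other transitions are
$$f_0\xrightarrow{1,\bar1}f_1\xrightarrow{p}f_2\xrightarrow{\#,/}y_1\xrightarrow{\#,/}\cdots\xrightarrow{\#,/}y_{m-1}\xrightarrow{\#,/}f_3\xrightarrow{0,\bar1}f_4\xrightarrow{p}\top.$$

The states $y_i$ are shared by parts 3 and 4, and they are deterministic. So the plant has $m+O(\sqrt m)$ states after the conversion of Section II-A. Every path to a $y_i$ contains exactly one $p$, and no path contains more than two. The probe generates $(ct)^*$, which gives opacity. The system is therefore bare.

**An attack exists.** Let $w$ encode a solution of width $W$. The attacker replaces successive occurrences of $c$ by the letters of $w$, and all later ones by $\diamond$. From the secret state, the forged observation is generated by the cover, so it is never exposed.

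Suppose a non-secret run has view $\alpha=(ct)^{|w|+1}$. It follows the probe. Its forged observation up to the last $c$ must be nominal, since a $t$ follows. This observation starts with a letter of $\Gamma_0$, contains no $c$, and ends in $\diamond$. Only the format part or the comparator could generate it.

The format part cannot, because $w$ is well formed. The comparator requires occurrences of $p$ after two tiles $w_i,w_j$ with $(w_i,w_j)\notin V$ and exactly $m$ separators between them. The probe ensures that $m$ divides $j-i$. By (∗), this contradicts the choice of $w$. Hence $\alpha$ is a silent witness.

**Every attack is long.** Let $\alpha$ be a silent witness for any attacker. It is a nonempty prefix of $ctct\cdots$. Let $\beta$ be the attacker's output on $\alpha$ without its last letter.

There is a secret run with view $\alpha$, so $p\beta\in K$. Thus $\beta$ is a prefix of a word in $(ct)^*$ or in $(\Gamma t)^*$. Also $\beta\notin K$, since otherwise the probe would give a non-secret run with view $\alpha$ and no $p$. The probe generates $(ct)^*$, and $f_0$ generates $(\Gamma_0t)^*$. So $\beta$ is a prefix of a word in $(\Gamma t)^*$ and contains $\diamond$.

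Let $w\in\Gamma_0^*$ be the part of $\beta$ before the first $\diamond$, with all $t$ deleted. Since $t$ can be neither erased nor forged, $w_i$ replaces the $i$th occurrence of $c$. The word $w$ is well formed, since otherwise the format part would generate $\beta$.

Suppose that vertical neighbors $w_i,w_j$ violate $V$. By (∗), the probe generates the string obtained from $\alpha$ by inserting $p$ after the $i$th and $j$th occurrences of $c$. Also by (∗), the comparator generates the forged observations of all its proper prefixes. This gives a non-secret run with view $\alpha$, a contradiction.

Hence $w$ encodes a solution, and $|w|\ge2^{m(m-1)}$ by Lemma 3. This bounds $|\alpha|$ from below. By Lemma 2, applied to $\diamond$, it also bounds the memory. The largest $m$ that fits within $n$ states is $n-O(\sqrt n)$, which proves the theorem. ∎

## VI. The Lower Bound under Alarm

A run continues when some nominal explanation exists, whereas an alarm says that none exists. To attribute an alarm to the secret state, the attacker must forge a word that has an explanation for every private history from the non-secret state. We first isolate this condition and then use it to encode tilings of exponential width.

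### A. From Alarms to Robust Words

Let $\Gamma_0$ be an alphabet. For $w\in\Gamma_0^+$ and $1\le i\le j\le|w|$, let $w[i,j]$ be $w$ with one $p$ inserted after position $i$ and another after position $j$. A *checker* is an automaton $\mathcal C$ that accepts only words of this form. A word $w\in\Gamma_0^+$ is *robust* if $\mathcal C$ accepts every $w[i,j]$.

**Proposition 2.** Let $\mathcal C$ be a checker with $N$ states, of which at most $N'$ are not deterministic. One can construct in polynomial time a bare system with $N+O((N'+1)|\Gamma_0|)$ states and $|\Gamma_0|+3$ observable events such that:

1. Problem 2 is solvable if and only if a robust word exists;
2. every solution has witness length and memory greater than the length of a shortest robust word.

*Proof.* Put $\Gamma=\Gamma_0\cup\{\diamond\}$ and $\Sigma_a=\Sigma_v=\Gamma\cup\{c\}$. The secret state generates the prefixes of $pc^*$. The non-secret state chooses unobservably among four parts, which generate the prefixes of
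$$L_1=p\Gamma_0^*,\qquad L_2=c^+pc^*pc^*,\qquad L_3=\Gamma_0\Gamma^*p\Gamma^*p\Gamma_0^*,\qquad L_4=L(\mathcal C)\,\diamond.$$
For $L_4$, first remove the states of $\mathcal C$ that cannot reach acceptance. The system is bare and has the stated size. Three facts follow directly from the definition.

- (a) For $\beta\in\Sigma_v^*$, we have $p\beta\in K$ if and only if $\beta\in c^*\cup\Gamma_0^*$.
- (b) For $\beta\in\Sigma_v^*$, we have $\beta\in K$ if and only if $\beta\in c^*\cup\Gamma_0\Gamma^*$.
- (c) Every $w[i,j]$ is in $K$, and $w[i,j]\,\diamond\in K$ if and only if $\mathcal C$ accepts $w[i,j]$.

Suppose $w$ is robust, and let the attacker rewrite $c^{|w|+1}$ as $w\diamond$. By (a), the secret run is exposed exactly at the last step. Non-secret runs with this view follow $L_2$. If fewer than two occurrences of $p$ precede $\diamond$, the forged observation is a prefix of a word of $L_3$. Otherwise it is nominal by (c). None of these runs is exposed, so $c^{|w|+1}$ is an alarm witness.

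Conversely, any witness has the form $c^\ell$ with $\ell\ge1$. Let $\beta'$ and $\beta$ be the attacker's outputs on $c^{\ell-1}$ and $c^\ell$. A secret run has this view, so $\beta'\in c^*\cup\Gamma_0^*$ by (a). By (b), the non-secret string of $L_2$ with this view and no $p$ is also a run.

The witness is therefore an alarm witness. The secret run is exposed, and this non-secret run is not. By (a) and (b), this forces $\beta'=w\in\Gamma_0^+$ and $\beta=w\diamond$.

Fix $i\le j$. Consider the non-secret string with view $c^\ell$ that has $p$ immediately after the occurrences of $c$ rewritten as $w_i$ and $w_j$. It is a run by (c). It is not exposed, so $\mathcal C$ accepts $w[i,j]$. Thus $w$ is robust and $\ell>|w|$. The first $\diamond$ is output at step $\ell$, so Lemma 2 gives the memory bound. ∎

### B. A Small Checker for Wide Tilings

We label tiles by binary addresses, a standard device in exponential-space lower bounds [15]. The obvious test that two $m$-bit addresses differ guesses a position and remembers its bit. This costs $2m$ states and would halve the top exponent. We use instead the fact that two addresses differ exactly when their numbers of ones differ, or the first has a one where the second has a zero. Only the latter test needs a long cycle.

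**Proposition 3.** Let $(T,V,\mathcal D)$ be a tiling instance. Let $m=m_1m_2\ge2$ with $m_1,m_2$ coprime, and put $b=m_1+m_2+|T|+|\mathcal D|$. One can construct, in time polynomial in $m$ and the instance, a checker with $m+O(b)$ states, all but $O(b)$ of them deterministic, such that:

1. a robust word exists if and only if the instance has a solution of width $W=2^{m-1}$;
2. every robust word contains the tiles of such a solution as a subsequence.

*Proof.* Let $\Gamma_0$ consist of $T$ and four new *digits* $\mathsf o,\mathsf i,\bar{\mathsf o},\bar{\mathsf i}$, with values $0,1,0,1$. An ordered pair of digits is *compatible* if their values differ exactly when the second is barred. The checker is the union of three tests on $w[i,j]$. Each test accepts only marked words of its own type. It verifies the type from the adjacency of the two occurrences of $p$ and from the letters preceding them.

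**Type I: $i=j$.** If $i=1$, check that
$$w=\theta_0\,u_1\theta_1\,u_2\theta_2\cdots u_M\theta_M,\qquad M\ge1,\quad\theta_\mu\in T,$$
with the following properties:

- every *address* $u_\mu$ is in $\bar{\mathsf o}^*\bar{\mathsf i}\{\mathsf o,\mathsf i\}^*\cup\bar{\mathsf o}^+$;
- $u_1\in\bar{\mathsf o}^+$, and all digits of $u_M$ have value one;
- $\mathcal D$ accepts $\theta_1\cdots\theta_M$ with $/$ inserted after each $\theta_\mu$ whose address $u_\mu$ has only digits of value one.

If $i=2$, check that tiles occur only at positions congruent to $1$ modulo $m_1$. If $i=3$, check the same modulo $m_2$. If $i>3$, accept. This test uses $O(b)$ states.

**Type II: $i<j$, and $w_i,w_j$ are not both tiles.** Accept if $j-i\ne m$, or if $w_i,w_j$ are compatible digits. By Lemma 1, this uses $O(\sqrt m)=O(b)$ states.

**Type III: $i<j$, and $w_i,w_j$ are both tiles.** On a word of the above shape, the factor between the two occurrences of $p$ is $u_\mu\theta_\mu\cdots u_\nu\theta_\nu$ for some $\mu\le\nu$. Accept if one of three subtests succeeds.

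1. Check that $(\theta_\mu,\theta_\nu)\in V$, or that the number of zero addresses among $u_{\mu+1},\dots,u_\nu$ is not one. This uses $O(|T|)$ states.
2. Check that the numbers of ones in $u_\mu$ and $u_\nu$ differ modulo $m_1$ or modulo $m_2$. The automaton chooses a modulus, counts up in the first address, guesses the last address, and counts down. This uses $O(m_1+m_2)$ states.
3. Choose a digit of value one in $u_\mu$, and on reading it enter state $y_1$ of a cycle $y_0,\dots,y_{m-1}$. Every letter of $\Gamma_0$ advances the cycle by one. At $y_0$, the automaton may also leave the cycle on a digit of value zero. It must then read zero or more digits, one tile, and $p$. This uses $m+O(1)$ states, and $y_1,\dots,y_{m-1}$ are deterministic.

The size bound follows. It remains to identify the robust words.

Suppose $w$ passes all tests of Types I and II. The test at $(1,1)$ gives the displayed shape and $|w|\ge3$, so the tests at $(2,2)$ and $(3,3)$ apply. Tiles therefore occur only at positions congruent to $1$ modulo $m$. By Type II, letters at distance $m$ are both tiles or both digits. Since $w_1$ is a tile, all positions congruent to $1$ hold tiles. Each address thus has $m-1$ digits.

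Read addresses least significant digit first. Compatibility and the pattern of bars give $u_{\mu+1}\equiv u_\mu+1\pmod W$. Hence $u_\mu\equiv\mu-1\pmod W$, and $W$ divides $M$. The tiles $\theta_1,\dots,\theta_M$ form rows of width $W$ accepted by $\mathcal D$. Conversely, any such rows, written with these addresses and any $\theta_0$, pass Types I and II.

Consider Type III on such a word. If $\mu=\nu$, subtest 1 succeeds. If $\mu<\nu$, subtest 3 succeeds exactly when some position has value one in $u_\mu$ and zero in $u_\nu$. So subtests 2 and 3 both fail exactly when the two addresses have equal values, that is, when $W$ divides $\nu-\mu$. In that case, exactly $(\nu-\mu)/W$ of $u_{\mu+1},\dots,u_\nu$ are zero.

Type III therefore rejects exactly when $\nu=\mu+W$ and $(\theta_\mu,\theta_\nu)\notin V$. The robust words are precisely the addressed encodings of solutions. ∎

### C. Length, Memory and Complexity of Attacks

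**Theorem 4.** For all large $n$, there is a bare system with at most $n$ states and eleven observable events for which Problem 2 is solvable, and every solution has witness length and memory at least $2^{2^{n-O(\sqrt n)}}$.

*Proof.* Apply Proposition 3 to the countdown instance with $m_1=r$ and $m_2=r+1$, and then apply Proposition 2. Here $|\Gamma_0|=8$, and the plant has $m+O(\sqrt m)$ states, where $m=r(r+1)$. By Lemma 3, a robust word exists, and every robust word has length at least $2^{2^{m-1}}$. Consecutive values of $m$ differ by $O(\sqrt m)$. The largest value that fits within $n$ states is therefore $n-O(\sqrt n)$. ∎

**Theorem 5.** Problem 2 is EXPSPACE-complete, already for bare systems.

*Proof.* Membership is Theorem 1. For hardness, we use the exponential corridor tiling problem, which is EXPSPACE-complete [16]. Its input is a set of tiles, horizontal and vertical compatibility relations, an initial tile, a final tile, and $k\ge1$ in unary. It asks whether some rectangle of width $2^k$ has a compatible tiling that begins with the initial tile and ends with the final tile.

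An automaton $\mathcal D$ of polynomial size checks the horizontal relation and the two distinguished tiles. Apply Proposition 3 with $m_1=k+1$ and $m_2=1$, and then Proposition 2. ∎

Since PSPACE $\ne$ EXPSPACE, no polynomial-time transformation reduces Problem 2 to the equal-observation problem of [1]. Furthermore, an automaton over edit letters that accepts a nonempty set of witnesses has more states than the length of a shortest witness. Theorems 3 and 4 thus bound every structure that, like the AAS, presents an attack as a path with at most one public event per step, however that structure is pruned.

## VII. Conclusion

We determined how the cost of attacking initial-state opacity changes when the supervisor has a private sensor. One private occurrence can already create a leak, but synthesis remains singly exponential. With two occurrences and a one-state supervisor, worst-case attack length and memory are $2^{(1+o(1))n^2}$ under shutdown and $2^{2^{(1+o(1))n}}$ under alarm. These bounds limit extensions of [1] and do not apply under its equal-observation assumption.

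In both families, the secret state has a single infinite trajectory, along which the constructed attack succeeds. The lower bounds therefore also hold, with private sensors, for the stronger objective raised in [1] of always detecting the secret when it is true. Our upper bounds concern only the possibility of detection, and we leave the exact cost of the stronger objective open.
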